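# One Bound for Both Noise Profiles: A Short Proof of Universality for Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Antonakopoulos, Pethick, Kavis, Mertikopoulos and Cevher showed that one adaptive step-size solves stochastic cocoercive variational inequalities at a rate of $\mathcal O(1/\sqrt T)$ under absolute noise and $\mathcal O(1/T)$ under relative noise. We give a one-page proof of this result for their whole template, including dual averaging, dual extrapolation and optimistic dual averaging. The proof expands the squared norm of the dual variable and then closes a single inequality for the regret. It quotes no lemma, does not distinguish between the noise profiles, and does not need to show first that the step-size stabilizes. It also yields an explicit $\mathcal O(1/T+\sigma/\sqrt T)$ bound when both kinds of noise are present. Under relative noise, the same computation gives almost sure convergence of the last iterate.

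## 1 Introduction

We consider the unconstrained variational inequality

$$\text{Find } x^*\in\mathbb R^d \text{ with } \langle A(x^*),x-x^*\rangle\ge 0 \text{ for every } x\in\mathbb R^d, \tag{VI}$$

for an operator $A\colon\mathbb R^d\to\mathbb R^d$ that is cocoercive with modulus $\beta>0$:

$$\langle A(x)-A(y),x-y\rangle\ge\beta\|A(x)-A(y)\|^2\qquad (x,y\in\mathbb R^d). \tag{CC}$$

When $A$ is observed with noise, the right step-size depends on the noise. A bounded ("absolute") variance calls for decreasing steps. A variance of order $\|A(x)\|^2$, which is "relative" noise in the sense of Polyak [11], calls for constant steps.

The main result of Antonakopoulos et al. [1, Theorems 3 and 4] is that the optimizer need not know which case applies. One adaptive rule attains $\mathcal O(1/\sqrt T)$ in the first case and $\mathcal O(1/T)$ in the second. Their proof derives a regret inequality from distances between primal iterates, and then uses it three times: for the slow rate, for a set of summability estimates showing that the step-size has a positive limit, and for the fast rate. This raises the following question:

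*Can both rates be read off a single elementary estimate?*

**Contributions and relation to earlier work.** We show that they can, by making two changes.

1. We follow the dual variable, which is the running sum of the oracle's answers. Expanding its squared norm gives a one-step energy inequality with no error term left to sum.
2. We close the argument on the worst-case regret over the test domain. This one quantity controls both the gap and the second moments of the feedback, and it is at most a constant times the square root of those moments. The summability stage and the case distinction then disappear.

Both devices have precedents. Potentials of the dual variable appear in Nesterov's analysis of dual averaging [8] and in unconstrained online learning [7]. Levy, Yurtsever and Cevher [6, Section 4] bound the regret of AdaGrad by its own square root in smooth convex minimization over a bounded domain, and [1] uses such a bound for the inverse step-size. Our contribution is to combine them into a direct proof of the full result of [1]. Table 1 compares the two proofs, and Appendix A gives further credits.

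| Task | In [1] | Here |
|---|---|---|
| Energy inequality | Three polarization identities and Young's inequality (Prop. 2) | One expanded square, (4) |
| Adaptive step-size | Summation lemma proved by induction, and an index shift (Lemma E.1) | A difference of squares, (5) |
| Noise inside the supremum | Quoted martingale lemma (Lemma C.1) | Cauchy–Schwarz and orthogonality |
| Stabilization of the step-size | Four summability estimates (Prop. E.1) | Not needed for the rates |
| The two noise profiles | Separate proofs | One bound, (6) |

**Table 1:** Ingredients of the two proofs of the adaptive rates.

## 2 Problem setup and preliminaries

**Regularity conditions.** The norm is Euclidean, as it is in the proofs of [1].

**Assumption 1.** The operator $A$ satisfies (CC), and the solution set $\mathcal X^*$ of (VI) is non-empty.

Since there are no constraints, $\mathcal X^*$ is the zero set of $A$. Put $L=\max\{1,1/\beta\}$. By (CC), $A$ is monotone, and for all $x,y\in\mathbb R^d$ and $x^*\in\mathcal X^*$,

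$$\|A(x)-A(y)\|\le L\|x-y\|,\qquad \|A(x)\|^2\le L\langle A(x),x-x^*\rangle. \tag{1}$$

**The gap function.** Given a compact test domain $\mathcal C$, we measure the quality of a point $\hat x$ by

$$\operatorname{Gap}_{\mathcal C}(\hat x)=\sup_{x\in\mathcal C}\langle A(x),\hat x-x\rangle. \tag{Gap}$$

## 3 The method

### 3.1 The oracle and its noise profiles

A query at $x$ draws a fresh independent sample $\omega$ and returns a vector $g(x;\omega)$ with

$$\|g(x;\omega)\|\le M\ \text{ a.s.},\qquad \mathbb E[g(x;\omega)]=A(x),\qquad \mathbb E\|g(x;\omega)-A(x)\|^2\le\sigma^2+c\|A(x)\|^2. \tag{2}$$

*Absolute noise* is the case $c=0$, and *relative noise* is the case $\sigma=0$. These are Assumptions 2 and 3 of [1], both of which include the almost sure bound.

### 3.2 The methods

Starting from any deterministic $X_1=Y_1\in\mathbb R^d$, the generalized extra-gradient template of [1] is

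$$X_{t+1/2}=X_t-\gamma_tV_t,\qquad Y_{t+1}=Y_t-V_{t+1/2},\qquad X_{t+1}=\gamma_{t+1}Y_{t+1}, \tag{GEG}$$

with step-size

$$\gamma_t=\Big(1+\sum_{j=1}^{t-1}\|V_{j+1/2}-V_j\|^2\Big)^{-1/2}. \tag{Adapt}$$

Here $V_{t+1/2}$ is the oracle's answer at $X_{t+1/2}$, and the output is $\bar X_T=\frac1T\sum_{t=1}^TX_{t+1/2}$. The choice of $V_t$ determines the method.

**Example 1** (Dual averaging, DA). Take $V_t=0$.

**Example 2** (Dual extrapolation, DE). Take $V_t$ to be the oracle's answer at $X_t$.

**Example 3** (Optimistic dual averaging, OptDA). Take $V_t=V_{t-1/2}$ for $t\ge2$, with any $V_1$ of norm at most $M$.

Below, $t$ is a positive integer and $s$ ranges over $1,\frac32,2,\dots$. Let $\mathcal F_s$ be generated by the vectors $V_{s'}$ with $s'<s$, so that $X_s$ is $\mathcal F_s$-measurable. We use only the following properties of the feedback.

**Assumption 2.** There are constants $M,\nu,\lambda\ge0$ such that:

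1. $\|V_s\|\le M$ almost surely for all $s$.
2. $U_t:=V_{t+1/2}-A(X_{t+1/2})$ satisfies $\mathbb E[U_t\mid\mathcal F_{t+1/2}]=0$ for all $t$.
3. $\mathbb E\|V_s\|^2\le\nu^2+\lambda\,\mathbb E\big[\|A(X_s)\|^2+\|A(X_{s-1/2})\|^2\big]$ for all $s\ge\frac32$.

By (2), we have $\mathbb E\|g(x;\omega)\|^2\le\sigma^2+(1+c)\|A(x)\|^2$. Hence all three examples satisfy Assumption 2 with $\nu=\sigma$ and $\lambda=1+c$. By item 1, the iterates are bounded over any finite horizon, so the finite-horizon expectations below all exist.

Put $\kappa=2+2M$, and define the energy relative to $x\in\mathbb R^d$ by

$$E_t(x)=\gamma_t\|Y_t\|^2-2\langle Y_t,x\rangle-\frac{\kappa}{\gamma_t}=\frac{\|X_t-x\|^2-\|x\|^2-\kappa}{\gamma_t}. \tag{3}$$

**Proposition 1.** *If $\|V_s\|\le M$ for all $s$, then for all $t$ and all $x\in\mathbb R^d$,*

$$2\langle V_{t+1/2},X_{t+1/2}-x\rangle+\gamma_t\|V_t\|^2\le E_t(x)-E_{t+1}(x).$$

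*Proof.* Let $\delta_t=\|V_{t+1/2}-V_t\|\le2M$. Since $\gamma_{t+1}\le\gamma_t\le1$ and $\gamma_tY_t=X_{t+1/2}+\gamma_tV_t$,

$$\begin{aligned}
\gamma_{t+1}\|Y_{t+1}\|^2-\gamma_t\|Y_t\|^2&\le\gamma_t\|V_{t+1/2}\|^2-2\langle V_{t+1/2},\gamma_tY_t\rangle\\
&=\gamma_t\delta_t^2-\gamma_t\|V_t\|^2-2\langle V_{t+1/2},X_{t+1/2}\rangle.
\end{aligned} \tag{4}$$

By (Adapt), $\delta_t^2=\gamma_{t+1}^{-2}-\gamma_t^{-2}$ and $\gamma_t/\gamma_{t+1}=\sqrt{1+\gamma_t^2\delta_t^2}\le1+2M$. Therefore

$$\gamma_t\delta_t^2=\Big(1+\frac{\gamma_t}{\gamma_{t+1}}\Big)\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big)\le\frac{\kappa}{\gamma_{t+1}}-\frac{\kappa}{\gamma_t}. \tag{5}$$

Insert (5) into (4) and add the identity $-2\langle Y_{t+1}-Y_t,x\rangle=2\langle V_{t+1/2},x\rangle$. $\square$

## 4 Adaptive analysis

The following bound contains both rates.

**Theorem 1.** *Run (GEG) with (Adapt) under Assumptions 1 and 2. Let $\mathcal C$ be a compact set containing a solution $x^*$, and put*

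$$D=\max_{x\in\mathcal C}\max\{\|x\|,\|x-X_1\|\},\qquad H=D^2+2D+\kappa.$$

*Then, for every $T\ge1$,*

$$\mathbb E\big[\operatorname{Gap}_{\mathcal C}(\bar X_T)\big]\le\frac{(1+8\lambda L^2)H^2}{2T}+\frac{\nu H}{\sqrt T}. \tag{6}$$

*Proof.* All sums run over $t=1,\dots,T$. Let $r_t(x)=2\langle A(X_{t+1/2}),X_{t+1/2}-x\rangle+\gamma_t\|V_t\|^2$, and define

$$R_T=\mathbb E\Big[\sup_{x\in\mathcal C}\sum r_t(x)\Big],\qquad Q_T=1+2\sum\mathbb E\big[\|V_t\|^2+\|V_{t+1/2}\|^2\big].$$

Monotonicity gives $r_t(x)\ge2\langle A(x),X_{t+1/2}-x\rangle$, so the left side of (6) is at most $R_T/(2T)$. We bound each of $R_T$ and $Q_T$ in terms of the other.

*The second moments control the regret.* By (3) and $\gamma_1=1$, every $x\in\mathcal C$ satisfies

$$E_1(x)-E_{T+1}(x)\le\|X_1-x\|^2+(\|x\|^2+\kappa)\Big(\frac1{\gamma_{T+1}}-1\Big)\le\frac{D^2+\kappa}{\gamma_{T+1}}.$$

Summing Proposition 1 and writing $V_{t+1/2}=A(X_{t+1/2})+U_t$, we obtain

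$$\sup_{x\in\mathcal C}\sum r_t(x)\le\frac{D^2+\kappa}{\gamma_{T+1}}+2D\Big\|\sum U_t\Big\|-2\sum\langle U_t,X_{t+1/2}\rangle.$$

By Assumption 2(2), the last sum has mean zero and the $U_t$ are orthogonal in mean square, with

$$\mathbb E\Big\|\sum U_t\Big\|^2=\sum\mathbb E\|U_t\|^2\le\sum\mathbb E\|V_{t+1/2}\|^2\le Q_T.$$

Also $\mathbb E[\gamma_{T+1}^{-2}]\le Q_T$ by (Adapt). Taking expectations and using Cauchy–Schwarz gives

$$R_T\le H\sqrt{Q_T}. \tag{7}$$

*The regret controls the second moments.* By (1), $\|A(X_t)\|\le\|A(X_{t+1/2})\|+L\gamma_t\|V_t\|$. Using (1) again, together with $\gamma_t\le1\le L$,

$$\|A(X_t)\|^2+\|A(X_{t+1/2})\|^2\le3\|A(X_{t+1/2})\|^2+2L^2\gamma_t^2\|V_t\|^2\le2L^2r_t(x^*). \tag{8}$$

Now sum Assumption 2(3) over $s=\frac32,\dots,T+\frac12$. Each $\|A(X_s)\|^2$ occurs at most twice. Since $\|V_1\|\le M$ and $x^*\in\mathcal C$, (8) yields

$$Q_T\le1+2M^2+4\nu^2T+8\lambda L^2R_T. \tag{9}$$

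*Conclusion.* Since $1+2M^2\le H^2$, (7) and (9) give $Q_T\le a\sqrt{Q_T}+b^2$ with $a=8\lambda L^2H$ and $b=H+2\nu\sqrt T$. Hence

$$\sqrt{Q_T}\le a+b=(1+8\lambda L^2)H+2\nu\sqrt T. \tag{10}$$

Substituting (10) into (7) and dividing by $2T$ proves (6). $\square$

It remains to match Theorem 1 with the hypotheses of [1], which allow general sequences $V_t$.

### 4.1 Absolute random noise

**Proposition 2** (Theorem 3 and Proposition 6 of [1]). *Suppose that Assumption 1 holds, the noise is absolute, and $\|V_t\|\le M$ almost surely for all $t$. Then $\mathbb E[\operatorname{Gap}_{\mathcal C}(\bar X_T)]=\mathcal O(1/\sqrt T)$ for every compact neighborhood $\mathcal C$ of a solution. This applies in particular to DA, DE and OptDA.*

*Proof.* Apply Theorem 1 with $\nu=M$ and $\lambda=0$. $\square$

For the three named methods, the choice $\nu=\sigma$, $\lambda=1+c$ gives the finer rate $\mathcal O(1/T+\sigma/\sqrt T)$ for every oracle satisfying (2).

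### 4.2 Relative random noise

For general $V_t$, the conditions imposed in [1, Eqs. (9) and (16)] are

$$\mathbb E\big[\|V_t\|^2\mid\mathcal F_t\big]\le c\|A(X_t)\|^2,\qquad\|V_t\|\le M\ \text{ a.s.} \tag{11}$$

**Proposition 3** (Theorem 4 and Proposition 7 of [1]). *Suppose that Assumption 1 holds and the noise is relative. Let the method be DA, DE, OptDA, or any instance of (GEG) satisfying (11), run with (Adapt). Then:*

1. *$\mathbb E[\operatorname{Gap}_{\mathcal C}(\bar X_T)]=\mathcal O(1/T)$ for every compact neighborhood $\mathcal C$ of a solution.*
2. *Almost surely, $X_t$ and $X_{t+1/2}$ converge to a common solution of (VI).*

*Proof.* In each case Assumption 2 holds with $\nu=0$ and $\lambda=1+c$, so Theorem 1 gives the first claim. The second is proved in Appendix B. $\square$

**Remark.** In [1], the rate for OptDA is deduced from the general case (11), but OptDA need not satisfy (11). For example, take $d=1$, an exact oracle, $A(x)=\max\{-1,\min\{1,\sqrt2\,x-1\}\}$ and $X_1=V_1=0$. Then $X_2=1/\sqrt2$, so $A(X_2)=0$ while $V_2=-1$. The term $\|A(X_{s-1/2})\|^2$ in Assumption 2(3) closes this small gap.

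## 5 Concluding remarks

The universality of (Adapt) comes down to the pair (7) and (9): the regret is at most a multiple of $\sqrt{Q_T}$, and $Q_T$ is at most a multiple of $1+\nu^2T+R_T$. The noise profile only decides whether the term $\nu^2T$ is present. That the step-size has a positive limit under relative noise is a by-product of the rate estimate.

We have kept the almost sure bound on the feedback assumed in [1]. Apart from ensuring integrability and controlling $V_1$, it is used only in (5), so an attempt to weaken it can concentrate on that line.

## A Further related work

**Sources of the individual steps.** The appearance of $\|V_{t+1/2}-V_t\|^2$ in (4) is the mechanism behind optimistic regret bounds [12]. Inequality (5) is a one-step substitute for the usual summation estimate for adaptive step-sizes [2]. The use of the extrapolation term to control $A(X_t)$ in (8) is taken from [1]. The last paragraph of Appendix B is Opial's argument [10], with the separability device used in [4].

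**Later work.** Ramezani-Kebrya et al. [13] extend the two rates of [1] to distributed, quantized feedback, with a separate theorem for each profile. Nguyen et al. [9] state both rates for a quantized optimistic method without the almost sure bound, an extension that we do not pursue. Hsieh et al. [5] use the mixed variance condition in (2) and dispense with cocoercivity. Their algorithm has two separate step-sizes, and their adaptive fast rate again passes through a bound on the step-size normalizer. Chakraborty et al. [3] study other adaptive rules, on compact domains and under bounded variance.

## B Last iterate analysis

We prove the second claim of Proposition 3, assuming only Assumptions 1 and 2 with $\nu=0$. We use Doob's convergence theorem: a supermartingale $(W_t)$ with $\sup_t\mathbb E[\max\{-W_t,0\}]<\infty$ converges almost surely to a finite limit.

Take $\mathcal C=\{x^*\}$ for some solution $x^*$. By (10) and (7), $Q_T$ and $R_T$ are bounded in $T$. By (8) and monotone convergence, $\sum_s\|V_s\|^2$ and $\sum_t\|A(X_t)\|^2$ are then almost surely finite. Thus, almost surely,

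$$\gamma_t\to\gamma_\infty>0,\qquad V_t\to0,\qquad A(X_t)\to0. \tag{B.1}$$

Fix any $x\in\mathcal X^*$. By Proposition 1, Assumption 2(2) and (1), $E_t(x)$ is a supermartingale with respect to $(\mathcal F_t)$. By (3), its negative part is at most $(\|x\|^2+\kappa)/\gamma_t$, and $\mathbb E[1/\gamma_t]\le\sup_T\sqrt{Q_T}<\infty$. So $E_t(x)$ converges almost surely, and hence so does

$$\|X_t-x\|^2=\gamma_tE_t(x)+\|x\|^2+\kappa.$$

Let $\mathcal S$ be a countable dense subset of $\mathcal X^*$. With probability one, (B.1) holds and $\|X_t-x\|$ converges for every $x\in\mathcal S$. On this event $(X_t)$ is bounded, so it has a cluster point $\hat x$, and $A(\hat x)=0$ by continuity. For each $x\in\mathcal S$, the limit of $\|X_t-x\|$ must equal $\|\hat x-x\|$. Therefore

$$\limsup_{t\to\infty}\|X_t-\hat x\|\le2\inf_{x\in\mathcal S}\|\hat x-x\|=0.$$

Finally, $X_{t+1/2}=X_t-\gamma_tV_t\to\hat x$ by (B.1). $\square$
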